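# Strong Consistency of Regularized MLEs for Multivariate Hawkes Processes without Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Hu, Xu and Zhang (2018) proved that regularized maximum likelihood estimators (MLEs) of a stationary multivariate Hawkes process converge in probability in a compact, smooth, uniformly summable parametric family. We prove almost sure convergence in models that need be neither parametric nor compact. In particular, the MLE over all baselines and all nonincreasing triggering functions is strongly consistent. It needs no penalty, no bound on supports or heights, and no tail condition on the truth beyond integrability. The thresholds are sharp. For an observation window of length $T$, optimization errors and penalties of size $o(\sqrt T)$ are harmless, and those of order $\sqrt T$ can destroy consistency. Moreover, the MLE is consistent in every correctly specified monotone submodel if and only if the true triggering mass beyond lag $t$ is $o(t^{-1/4})$.

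## 1. Introduction

**MHPs.** In a multivariate Hawkes process (MHP), each event raises the rate of later events (Hawkes 1971). The intensity is a baseline plus a sum of triggering functions, or kernels, over past events. The baseline measures exogenous activity, and the integrals of the kernels measure endogenous activity. Separating the two is often the reason for fitting the model.

**Regularized MLEs.** Guo et al. (2018, Theorem 1) showed that the penalized MLE computed from the events in $(0,T]$ converges in probability. Their parameter set is compact and finite-dimensional, with baselines bounded away from zero. Their kernels are bounded and differentiable in the parameter, and the kernels and their derivatives are uniformly summable.

Our Theorem 1 contains this result and strengthens it to almost sure convergence. Its main content concerns models with none of these restrictions, in which the kernels obey only a shape constraint. For example, one may maximize the likelihood over all nonnegative baselines and all nonincreasing kernels on $(0,\infty)$. This is a finite concave program with no tuning parameter. We show that it recovers the baseline, and the kernels in $L^1(0,\infty)$. Theorem 2 shows that the thresholds in Theorem 1 for such models cannot be relaxed.

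**Escape of mass.** The obstacle is that a long flat kernel imitates a baseline. Suppose part of the baseline is replaced by a kernel of mass $\beta$ spread over $(0,q]$. Informally, the log-likelihood loses $\beta^2q$ while the kernel fills with events, and $\beta^2T/q$ from later fluctuations. For $q=\sqrt T$ the total is only of order $\beta^2\sqrt T$. The true parameter is therefore not a well-separated maximum of the normalized log-likelihood, and a uniform law of large numbers cannot give consistency.

Our main lemma shows that the order $\sqrt T$ cannot be beaten. Uniformly over all nonnegative kernels, a cumulative Hellinger loss of $o(\sqrt T)$ forces the baseline and the integrated kernels to be asymptotically correct. We then show that the MLE has a loss this small.

**Related works.** Parametric likelihood theory goes back to Ogata (1978) and Puri and Tuan (1986). Clinet and Yoshida (2017) treat exponential MHPs. General parametric kernels are studied by Kwan, Chen and Dunsmuir (2024) and Potiron (2025), and compact memory by Davis and Kresin (2026). Tang et al. (2026) prove consistency of the Whittle estimator with heavy-tailed kernels, on a compact finite-dimensional parameter set.

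The nonparametric results of Hansen, Reynaud-Bouret and Rivoirard (2015), Donnet, Rivoirard and Rousseau (2020), and Duverger and Rousseau (2026) assume a known bounded support. They obtain rates or efficiency, which are not our aim. Eichler, Dahlhaus and Dueck (2017) allow unbounded support, using least squares with a tuned bin width and lag cut-off. Bai, Chen and Chen (2015) fit decreasing kernels by splines in a recurrent-event regression model. Herrera-Marín (2026) studies minimax inference for the branching ratio with completely monotone kernels. We know of no earlier consistency theorem for the MLE in a nonparametric model where kernel mass is free to escape to infinity.

## 2. Problem settings

**MHPs and intensity processes.** A parameter is a pair $\theta=(\mu,g)$. Here $\mu\in[0,\infty)^K$, and $g=(g_{ij})$ is a $K\times K$ matrix of integrable Borel functions $(0,\infty)\to[0,\infty)$, extended by zero to $(-\infty,0]$. Write
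$$G_{ij}(x)=\int_0^xg_{ij}(u)\,du,\qquad \mathbf G=[G_{ij}(\infty)].$$
For a point process $N=(N_1,\dots,N_K)$ on $\mathbb R$ without simultaneous events, set
$$\lambda_i(t;\theta)=\mu_i+\sum_j\int_{(-\infty,t)}g_{ij}(t-s)N_j(ds),\qquad
\hat\lambda_i(t;\theta)=\mu_i+\sum_j\int_{(0,t)}g_{ij}(t-s)N_j(ds).$$
The data are the events in $(0,T]$ of the stationary MHP with intensity $\lambda_i^\star(t)=\lambda_i(t;\theta^\star)$. Stars refer to the true parameter. The mean rates $\bar\lambda_i=\mathbb E\lambda_i^\star(0)$ satisfy
$$\bar\lambda=\mu^\star+\mathbf G^\star\bar\lambda.\tag{1}$$
The true tail mass is $\tau(t)=\sum_{i,j}\int_t^\infty g^\star_{ij}$. The *truncation* $\theta^q$ of the truth at lag $q$ moves the tail into the baseline:
$$g^q_{ij}=g^\star_{ij}1_{(0,q]},\qquad \mu_i^q=\mu_i^\star+\sum_j\bar\lambda_j\int_q^\infty g^\star_{ij}.$$
We write $\mathcal M$ for the set of all parameters whose kernels are nonincreasing on $(0,\infty)$.

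**Corresponding MLEs.** The log-likelihood computed from the data is
$$\hat L_T(\theta)=\sum_i\Big[\int_0^T\log\hat\lambda_i(t;\theta)N_i(dt)-\int_0^T\hat\lambda_i(t;\theta)\,dt\Big].$$
Let $L_T$ be the same expression with $\lambda_i$ in place of $\hat\lambda_i$. Fix a model $\Theta$, a penalty $P_T:\Theta\to[0,\infty)$ and a tolerance $\epsilon_T\ge0$. A regularized MLE is any $\hat\theta_T=(\hat\mu,\hat g)\in\Theta$ with
$$\hat L_T(\hat\theta_T)-P_T(\hat\theta_T)\ge\sup_{\theta\in\Theta}\{\hat L_T(\theta)-P_T(\theta)\}-\epsilon_T.\tag{2}$$
Both $P_T$ and $\epsilon_T$ may be random, in which case conditions on them are to hold almost surely. The candidates in $\Theta$ need not be subcritical.

The letter $C$ denotes deterministic constants that may change from line to line. They never depend on $T$ or on the candidate $\theta$.

## 3. Consistency of MLEs

Call $\Theta$ *tight* if $\sup_{\theta\in\Theta}\sum_{i,j}\int_t^\infty g_{ij}\to0$ as $t\to\infty$. The assumptions below are stated in Section 3.2. Assumption 2 holds for every subset of $\mathcal M$.

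**Theorem 1 (Strong consistency).** *Let Assumption 1 hold and let $\theta^\star\in\Theta$. Suppose that one of the following is true.*

*(i) Assumption 2 holds, $\theta^q\in\Theta$ for all large integers $q$, and $P_T(\theta^{\lceil\sqrt T\rceil})+\epsilon_T=o(\sqrt T)$.*

*(ii) Assumption 2 holds, $\tau(t)=o(t^{-1/4})$, and $P_T(\theta^\star)+\epsilon_T=o(\sqrt T)$.*

*(iii) Either Assumption 3 holds, or Assumption 2 holds and $\Theta$ is tight. In addition, $P_T(\theta^\star)+\epsilon_T=o(T)$.*

*Then almost surely, for every choice of estimators satisfying (2), as $T\to\infty$,*
$$\hat\mu\to\mu^\star,\qquad\sum_{i,j}\int_0^{T/2}|\hat g_{ij}(u)-g^\star_{ij}(u)|\,du\to0.$$
*The upper limit $T/2$ can be replaced by $T$ if $\Theta\subseteq\mathcal M$, and by $\infty$ in case (iii).*

Some upper limit is needed in general, because $\hat L_T$ does not depend on the kernels beyond lag $T$.

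### 3.1 Preliminaries

**Branching process representation for MHPs.** A stationary subcritical MHP is a Poisson cluster process (Hawkes and Oakes 1974), and is therefore ergodic. Its clusters are subcritical multitype Galton–Watson trees with Poisson offspring, so their sizes have moments of all orders. As in Guo et al. (2018), we use this representation through cumulants.

Let $\tilde N_j(ds)=N_j(ds)-\bar\lambda_j\,ds$. For integrable $f:\mathbb R\to\mathbb R^K$, put
$$X(f)=\sum_j\int f_j(s)\tilde N_j(ds).$$
We regard $f$ as a function on $\mathbb R\times\{1,\dots,K\}$, where translations act on the time coordinate. The norm $\|f\|_\infty$ is a true supremum. For a random variable $Y$, write $\|Y\|_{(p)}=(\mathbb E|Y|^p)^{1/p}$.

The first proposition combines the cumulant formula for Poisson cluster processes with the moment–cumulant relation. See Jovanović, Hertz and Rotter (2015) and Tang et al. (2026, Proposition 2.1).

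**Proposition 1.** *For each $k\ge1$ there is a finite nonnegative measure $Q_k$ such that the $k$-th cumulant measure $\gamma_k$ of $N$ satisfies*
$$\int F\,d\gamma_k=\iint F(y+v_1,\dots,y+v_k)\,dy\,Q_k(dv).\tag{3}$$
*Each moment measure of $\tilde N$ is the sum, over partitions of its variables without singleton blocks, of the products of the cumulant measures of the blocks.*

In particular, the Cauchy–Schwarz inequality gives
$$\operatorname{Var}X(f)\le C\|f\|_2^2.\tag{4}$$

The second proposition is the exponential supermartingale of a point process (Brémaud 1981, Chapter VI), together with Ville's maximal inequality.

**Proposition 2.** *Let $\rho_1,\dots,\rho_K$ be positive predictable processes such that each $\rho_i\lambda_i^\star$ is a.s. locally integrable. Then for $x>0$,*
$$\mathbb P\Big(\sup_{T\ge0}\sum_i\Big[\int_0^T\log\rho_i\,dN_i-\int_0^T(\rho_i-1)\lambda_i^\star\,dt\Big]>x\Big)\le e^{-x}.$$

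### 3.2 General assumptions and key lemmas

The first assumption concerns only the truth and is in force throughout. It permits an integrable singularity at the origin and imposes no decay rate.

**Assumption 1 (Stationarity).** *Every $\mu_i^\star$ is positive, and $\mathbf G^\star$ has spectral radius less than one. For some $a\in(0,1]$, $g^\star_{ij}(t)\le C(1+t^{a-1})$ for all $t>0$.*

The other two assumptions are alternative conditions on the model.

**Assumption 2 (Shape).** *There are constants $m,b\ge1$ with the following property. For each kernel $g_{ij}$ occurring in $\Theta$, the half-line $(0,\infty)$ splits into at most $m$ intervals on which $g_{ij}$ is monotone, and*
$$g_{ij}(t)\le b\,(t+1/t)^b\,(1+G_{ij}(t)),\qquad t>0.\tag{5}$$

Nonincreasing kernels satisfy this with $m=b=1$, since $tg_{ij}(t)\le G_{ij}(t)$. Gamma and Weibull kernels with shape at most $b$ satisfy it with $m=2$, whatever their mass and scale, since $tg_{ij}(t)\le bG_{ij}(t)$. A condition such as (5) is needed: a narrow spike at an observed lag makes the likelihood unbounded over all unimodal kernels.

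**Assumption 3 (Bracketing).** *The baselines in $\Theta$ are bounded. For each $\delta>0$ there are finitely many pairs of kernels $\underline g\le\overline g$ with $\|\overline g-\underline g\|_1\le\delta$, such that every kernel in $\Theta$ lies pointwise between the members of some pair.*

The lemmas below are proved in the Appendix. The first two concern only the true process.

**Lemma 1 (Moments).** *Let $1\le S\le T$, and let $I$ be an interval of length at most $T$. Let $\|f\|_\infty\le C$ and $\|f\|_1\le CS$, and put $w(t)=X(f(\cdot-t))$. For every $p\ge1$ the following hold, with constants depending on $p$.*

*(a) $\|w(t)\|_{(p)}\le C\sqrt S$.*

*(b) For $d\in\{1,2\}$ and $u\in\mathbb R$, the variable $Y=\int_Iw(s+u)^d\tilde N_l(ds)$ satisfies $|\mathbb EY|\le CT$ and $\|Y-\mathbb EY\|_{(p)}\le C\sqrt{TS^d}$.*

*(c) The variable $Y=\int_Iw(t)^2dt$ satisfies $\|Y-\mathbb EY\|_{(p)}\le C\sqrt{TS^3}$.*

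**Lemma 2 (Counts and gaps).** *Almost surely, for all large $T$ and all $0\le s\le t\le T$,*
$$|N_i(s,t]-\bar\lambda_i(t-s)|+\Big|\int_s^t\lambda_i^\star-\bar\lambda_i(t-s)\Big|\le CT^{1/8}\sqrt{1+t-s}.$$
*Put $r=\lceil3/a\rceil$. Almost surely, for all large integers $n$, any two events in $(0,n]$ are more than $n^{-r}$ apart.*

Define the log-likelihood ratio and the cumulative Hellinger loss by
$$\ell_T(\theta)=\hat L_T(\theta)-L_T(\theta^\star),\qquad H_T(\theta)=\sum_i\int_0^T\Big(\sqrt{\hat\lambda_i(t;\theta)}-\sqrt{\lambda_i^\star(t)}\Big)^2dt.$$
They need not vanish at $\theta^\star$, because $\hat\lambda$ ignores the events before time zero.

The next lemma turns Hellinger loss into parameter error. It makes no assumption on the model.

**Lemma 3 (Main lemma).** *Almost surely, for all large $T$, the following holds for every parameter $\theta$ with $H_T(\theta)\le T$. With $\mathcal E=H_T(\theta)+T^{1/4}$,*
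$$|G_{ij}(x)-G^\star_{ij}(x)|\le C\sqrt{(1+x)\mathcal E/T}\qquad\text{for }0\le x\le\sqrt T,\tag{6}$$
$$\Big|\mu_i+\sum_jG_{ij}(x)\bar\lambda_j-\bar\lambda_i\Big|\le C\sqrt{\mathcal E/x}\qquad\text{for }\sqrt T\le x\le T/2.\tag{7}$$

Bound (6) comes from the fluctuations of the process, and (7) from its mean level. The two bounds have the same order at $x=\sqrt T$.

The last two lemmas bound the likelihood from above and from below.

**Lemma 4 (Uniform upper bound).** *Put $Z_T=\ell_T+H_T$.*

*(a) Under Assumption 2, almost surely for all large $T$, every $\theta\in\Theta$ with $\ell_T(\theta)\ge-T$ satisfies $Z_T(\theta)\le CT^{1/3}(\log T)^{4/3}$.*

*(b) Under Assumption 3, $\limsup_TT^{-1}\sup_\Theta Z_T\le0$ almost surely.*

For $0\le\beta\le\mu_1^\star/(2\bar\lambda_1)$, obtain $\theta^{q,\beta}$ from $\theta^q$ by adding $(\beta/q)1_{(0,q]}$ to $g^q_{11}$ and subtracting $\beta\bar\lambda_1$ from $\mu_1^q$. Thus $\theta^{q,0}=\theta^q$.

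**Lemma 5 (Comparison parameters).** *The following hold almost surely as $T\to\infty$. In (b) and (c), the true kernels are assumed to be eventually nonincreasing.*

*(a) $\ell_T(\theta^\star)\ge-o(T)$.*

*(b) $\ell_T(\theta^\star)\ge-C\int_0^T\tau(t)^2dt-CT^{1/4}$.*

*(c) For each fixed $\beta$, $\ell_T(\theta^{\lceil\sqrt T\rceil,\beta})\ge-(C\beta^2+o(1))\sqrt T$, where $C$ does not depend on $\beta$.*

Part (c) requires no decay rate. With $\beta=0$, it supplies a parameter that loses only $o(\sqrt T)$ however heavy the true tails are.

**Remark 1.** Ogata (1978) and Guo et al. (2018) first treat the infinite-history likelihood $L_T$ and then pass to $\hat L_T$. That route is closed in $\mathcal M$. Replace each $\mu_i$ by zero and add $\mu_i(\bar\lambda_iq)^{-1}1_{(0,q]}$ to $g_{ii}$. As $q\to\infty$, the ergodic theorem shows that the change in $\lambda_i(\cdot;\theta)$ tends to zero uniformly on $[0,T]$. Hence, for every $T$, the supremum of $L_T$ over $\mathcal M$ is approached by parameters with $\mu=0$.

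### 3.3 Proof of Theorem 1

We work on the probability-one event on which the lemmas hold.

**Step 1: Hellinger loss.** Under Assumption 2 the true kernels are integrable and piecewise monotone, so they are eventually nonincreasing. Take $\theta^\circ=\theta^{\lceil\sqrt T\rceil}$ in case (i), and $\theta^\circ=\theta^\star$ otherwise. By (2) and $P_T\ge0$,
$$\ell_T(\hat\theta_T)\ge\ell_T(\theta^\circ)-P_T(\theta^\circ)-\epsilon_T.$$
By Lemma 5, the right side is at least $-o(\sqrt T)$ in cases (i) and (ii), and at least $-o(T)$ in case (iii). Since $H_T=Z_T-\ell_T$, Lemma 4 gives
$$H_T(\hat\theta_T)=o(\sqrt T)\ \text{ in (i) and (ii)},\qquad H_T(\hat\theta_T)=o(T)\ \text{ in (iii)}.$$

**Step 2: Baselines and integrated kernels.** In cases (i) and (ii), put
$$\Delta_T^2=\big(H_T(\hat\theta_T)+T^{1/4}\big)/\sqrt T\to0.$$
By (6), $|\hat G_{ij}-G^\star_{ij}|\le C\Delta_T$ on $[0,\sqrt T]$. Applying (7) at $x=\sqrt T$ and at $x=T/2$, and subtracting, gives
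$$\sum_j\big(\hat G_{ij}(T/2)-\hat G_{ij}(\sqrt T)\big)\bar\lambda_j\le C\Delta_T.$$
Each summand is nonnegative. Comparing also (7) at $x=\sqrt T$ with (1), we obtain
$$|\hat\mu-\mu^\star|+\max_{i,j}\sup_{x\le T/2}|\hat G_{ij}(x)-G^\star_{ij}(x)|\le C\big(\Delta_T+\tau(\sqrt T)\big)\to0.\tag{8}$$

In case (iii), (6) gives $\hat G_{ij}\to G_{ij}^\star$ locally uniformly. The model is tight, since Assumption 3 also implies tightness. The convergence is therefore uniform on $[0,\infty]$. Then (7) at $x=T/2$ and (1) give $\hat\mu\to\mu^\star$.

**Step 3: Kernels.** Under Assumption 3 the kernels are relatively compact in $L^1$. By Step 2, every limit point of $\hat g_{ij}$ has primitive $G_{ij}^\star$. So $\hat g_{ij}\to g^\star_{ij}$ in $L^1(0,\infty)$.

Under Assumption 2 we use a standard argument for piecewise monotone densities. Let $\check g=\hat g_{ij}1_{(0,T/2]}$ in cases (i) and (ii), and $\check g=\hat g_{ij}$ in case (iii). By Step 2,
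$$\eta_T:=\sup_x\Big|\int_0^x(\check g-g_{ij}^\star)\Big|\to0.$$
Let $\zeta\ge0$ be an integrable step function, constant on each of $k$ intervals that partition $(0,\infty)$. The set $B=\{\check g>\zeta\}$ is a union of at most $km$ intervals, and its complement is a union of at most $km+1$. Hence
$$\|\check g-\zeta\|_1=\int_B(\check g-\zeta)-\int_{B^c}(\check g-\zeta)\le\|g^\star_{ij}-\zeta\|_1+2(2km+1)\eta_T.$$
Thus $\limsup_T\|\check g-g^\star_{ij}\|_1\le2\|g^\star_{ij}-\zeta\|_1$, which can be made arbitrarily small.

Finally, if $\hat g_{ij}$ is nonincreasing, then $\int_{T/2}^T\hat g_{ij}\le2\int_{T/4}^{T/2}\hat g_{ij}\to0$. ∎

We record two consequences. The first is the parametric case.

**Corollary 1 (Compact parametric models).** *Let $(\mu,\eta)$ range over a compact Euclidean set containing $(\mu^\star,\eta^\star)$. Suppose that $g_{ij}(t;\eta)$ is continuous in $\eta$ for each $t$ and has a finite integrable envelope. Suppose also that $g(\cdot;\eta)=g^\star$ a.e. only for $\eta=\eta^\star$. Then for any fixed continuous penalty and any $\epsilon_T=o(T)$, $(\hat\mu,\hat\eta)\to(\mu^\star,\eta^\star)$ almost surely.*

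*Proof.* By dominated convergence, the infimum and supremum of $g_{ij}(t;\cdot)$ over a shrinking ball form a bracket whose $L^1$ width tends to zero. Compactness then gives Assumption 3. The penalty is bounded, so adding a constant makes it nonnegative, and case (iii) applies. The map $\eta\mapsto g(\cdot;\eta)$ is continuous into $L^1$, so $\eta^\star$ is the only limit point of $\hat\eta$. ∎

The hypotheses of Guo et al. (2018) imply these. Their summability condition supplies the envelope, and their truth satisfies Assumption 1 with $a=1$. Their Theorem 1 and Corollary 1 therefore hold with almost sure convergence.

The second consequence concerns the full monotone model. It covers the unpenalized MLE, as well as Lasso, ridge and group Lasso penalties on $\mathbf G$ with any weight $o(T)$.

**Corollary 2 (The monotone MLE).** *Let $\Theta=\mathcal M\ni\theta^\star$ and $P_T(\theta)=\kappa_T\Phi(\mathbf G)$. Suppose that $0\le\kappa_T=o(T)$, and that $\Phi\ge0$ is continuous and strictly increasing in each entry. Then $\hat L_T-P_T$ has a maximizer whose kernels vanish beyond $T$. Almost surely, all such maximizers satisfy*
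$$\hat\mu\to\mu^\star,\qquad\|\hat g_{ij}-g_{ij}^\star\|_{L^1(0,\infty)}\to0.$$
*In particular, $\hat{\mathbf G}$ and its spectral radius are strongly consistent.*

*Proof.* Let $u_1<\dots<u_k$ be the observed lags from a type $j$ event to a later type $i$ event, and let $u_0=0$. Replace $g_{ij}$ by $\sum_eg_{ij}(u_e)1_{(u_{e-1},u_e]}$. This lowers the kernel and leaves the logarithmic terms unchanged, so the objective does not decrease. The problem is now on a closed finite-dimensional cone. There the objective is upper semicontinuous. It tends to $-\infty$ at infinity, because $\sum_i\int_0^T\hat\lambda_i$ is a linear form with positive coefficients. So a maximizer exists.

Compare a maximizer with $\theta^{\lceil\sqrt T\rceil}$, whose kernel integrals are at most those of $\theta^\star$. Lemma 5(c) gives $\ell_T(\hat\theta_T)\ge-o(T)$, and together with Lemma 4(a) it gives
$$H_T(\hat\theta_T)+\kappa_T\big(\Phi(\hat{\mathbf G})-\Phi(\mathbf G^\star)\big)\le o(\sqrt T).\tag{9}$$
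Thus $H_T(\hat\theta_T)=o(T)$. By (6), $\hat G_{ij}\to G^\star_{ij}$ locally uniformly. So $\liminf\hat{\mathbf G}\ge\mathbf G^\star$ entrywise, and $\liminf\Phi(\hat{\mathbf G})\ge\Phi(\mathbf G^\star)$.

Along times with $\kappa_T\le\sqrt T$, (9) gives $H_T(\hat\theta_T)=o(\sqrt T)$. Steps 2 and 3 then apply as in case (i).

Along times with $\kappa_T>\sqrt T$, (9) gives $\limsup\Phi(\hat{\mathbf G})\le\Phi(\mathbf G^\star)$. Strict monotonicity forces $\hat{\mathbf G}\to\mathbf G^\star$, so $\hat G_{ij}\to G_{ij}^\star$ uniformly on $[0,\infty]$. Steps 2 and 3 then apply as in case (iii). ∎

**Remark 2.** The proof also yields a rate. Suppose that in case (ii) we have $\tau(t)=O(t^{-1/3})$ and $P_T(\theta^\star)+\epsilon_T=O(T^{1/3})$. Then almost surely $H_T(\hat\theta_T)=O(T^{1/3}(\log T)^{4/3})$, and the left side of (8) is $O(T^{-1/12}(\log T)^{2/3})$. We do not claim that these rates are optimal, or that the convergence is uniform in $\theta^\star$.

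## 4. Sharpness of the conditions

In compact models, Guo et al. (2018, Corollary 1) allow an optimization error of $o(T)$. In $\mathcal M$ the correct order is $o(\sqrt T)$. The penalty condition and the exponent $1/4$ in Theorem 1 are also sharp.

**Theorem 2 (Sharpness).** *Let $\theta^\star\in\mathcal M$ satisfy Assumption 1, and let $c>0$.*

*(a) Take $\Theta=\mathcal M$, $P_T=0$ and $\epsilon_T=c\sqrt T$. There are estimators that a.s. satisfy (2) for all large $T$ and whose baselines converge to a limit other than $\mu^\star$.*

*(b) Take $\Theta=\mathcal M$, $\epsilon_T=o(\sqrt T)$ and $P_T(\theta)=\kappa_T\|\mu\|_2^2$ with $\kappa_T\ge c\sqrt T$. Then every estimator satisfying (2) has $\limsup\|\hat\mu\|_2<\|\mu^\star\|_2$ almost surely.*

*(c) Suppose $\limsup_{t\to\infty}t^{1/4}\tau(t)>0$. There are a countable model $\Theta\subset\mathcal M$ containing $\theta^\star$ and deterministic times $T_k\to\infty$ with the following property. Every estimator satisfying (2) with $P_T=0$ and $\epsilon_T=o(\sqrt T)$ has $\liminf_k|\hat\mu_{T_k}-\mu^\star|>0$ almost surely. The baselines of this model lie in a compact subset of $(0,\infty)^K$, and its spectral radii are bounded by a constant less than one.*

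*Proof.* Put $q=\lceil\sqrt T\rceil$ and $\mu^\beta=\mu^\star-\beta\bar\lambda_1e_1$. Then $\theta^{q,\beta}\in\mathcal M$ and $\mu^{q,\beta}\to\mu^\beta$. Lemmas 4(a) and 5(c) give
$$\sup_{\mathcal M}\hat L_T-\hat L_T(\theta^{q,\beta})\le(C\beta^2+o(1))\sqrt T.\tag{10}$$

(a) Take $\hat\theta_T=\theta^{q,\beta}$ with $\beta>0$ and $C\beta^2<c$.

(b) Comparing $\hat\theta_T$ with $\theta^{q,\beta}$ in (2), and using (10), gives
$$\limsup\|\hat\mu\|_2^2\le\|\mu^\beta\|_2^2+C\beta^2/c=\|\mu^\star\|_2^2-2\beta\bar\lambda_1\mu_1^\star+O(\beta^2).$$
Now take $\beta>0$ small.

(c) Choose $T_k\to\infty$ with $\inf_kT_k^{1/4}\tau(T_k/2)>0$. By Lemmas 5(a) and 4(a),
$$H_T(\theta^\star)=o(T),\qquad \ell_T(\theta^\star)\le-H_T(\theta^\star)+o(\sqrt T).$$
Apply (7) to $\theta^\star$ at $x=T/2$, use (1), and sum over $i$. This gives
$$T\,\tau(T/2)^2\le C\big(H_T(\theta^\star)+T^{1/4}\big).$$
So there is a deterministic $c'>0$ with $\ell_{T_k}(\theta^\star)\le-c'\sqrt{T_k}$ for all large $k$.

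Fix $\beta>0$ so small that $C\beta^2<c'$ in Lemma 5(c) and that $\mathbf G^\star+\beta e_1e_1^\top$ has spectral radius less than one. Choose $q_0$ so that $\mu_1^{q',\beta}\le\mu_1^\star-\beta\bar\lambda_1/2$ for all $q'\ge q_0$. Let
$$\Theta=\{\theta^\star\}\cup\{\theta^{q',\beta}:q'\in\mathbb N,\ q'\ge q_0\}.$$
For large $k$, the log-likelihood of $\theta^{q,\beta}$ at time $T_k$ exceeds that of $\theta^\star$ by a positive multiple of $\sqrt{T_k}$. Hence $\hat\theta_{T_k}\ne\theta^\star$, and so $\hat\mu_1\le\mu_1^\star-\beta\bar\lambda_1/2$. ∎

Theorems 1(ii) and 2(c) give an exact criterion. Unpenalized MLEs with tolerance $o(\sqrt T)$ are consistent in every submodel of $\mathcal M$ containing $\theta^\star$ if and only if $\tau(t)=o(t^{-1/4})$. For a true kernel decaying like $t^{-\nu}$, this means $\nu>5/4$. By Corollary 2, the full model $\mathcal M$ is consistent for every $\nu>1$. Thus restricting a model can destroy consistency, even when the restriction is correct.

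## Appendix: Additional proofs for Section 3

Events indexed by integers $n$ hold *with overwhelming probability* (w.o.p.) if their complements have probability $O(n^{-p})$ for every $p$. An intersection of polynomially many such events, with uniform constants, again holds w.o.p. By Borel–Cantelli, it then holds for all large $n$ almost surely.

### A.1 Proof of Lemma 1

By (3), each cumulant of $w(t)$ of order $k\ge2$ is at most $C\|f\|_\infty^{k-1}\|f\|_1\le CS$ in absolute value. A moment of even order $p$ is a sum of products of at most $p/2$ such cumulants. This proves (a).

For (b), translate $f$ so that $u=0$. Then $Y$ is the integral of
$$1_I(s_0)\prod_{e=1}^df(s_e-s_0)$$
against $d+1$ copies of $\tilde N$, with $s_0$ of type $l$. Two or three variables have only one partition without singletons, so (3) gives $|\mathbb EY|\le CT$.

Let $p$ be even, and arrange the variables of $Y^p$ in $p$ rows of length $d+1$. By Proposition 1 and inclusion–exclusion, $\mathbb E(Y-\mathbb EY)^p$ is a sum over the partitions that have no singleton and in which no row is a union of blocks.

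Fix such a partition and apply (3) to each block. The measures $Q_k$ are finite, so it suffices to bound the integral over the block positions $y$, uniformly in the offsets $v$. Form a graph on the blocks: in each row, join the block of $s_0$ to the block of each $s_e$. Let it have $n_1$ vertices and $n_2$ components. Every block has at least two elements, so $n_1\le p(d+1)/2$. Every component contains at least two rows, so $n_2\le p/2$.

In each component, choose a spanning tree rooted at a block containing some $s_0$. Bound the factors $f$ outside the trees by $\|f\|_\infty$, and integrate from the leaves. Each nonroot vertex contributes at most $CS$, and each root at most $T$. The integral is therefore at most
$$CT^{n_2}S^{n_1-n_2}\le C(T/S)^{p/2}S^{p(d+1)/2}=C(TS^d)^{p/2}.$$
The same tree bound, applied to arbitrary partitions, shows that all the integrals converge absolutely. This proves (b).

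In (c), $d=2$ and each $s_0$ is integrated against Lebesgue measure, so it forms a vertex by itself. Then $n_1\le2p$ and $n_2\le p/2$. The bound becomes $C(TS^3)^{p/2}$. ∎

### A.2 Proof of Lemma 2

Both differences have the form $X(f)$ with $\|f\|_\infty\le C$ and $\|f\|_1\le C(t-s)$. For the second, $f_j(v)=\int_s^tg^\star_{ij}(u-v)\,du$. By Lemma 1(a) and Markov's inequality, w.o.p. both are at most $n^{1/8}\sqrt{t-s}$ for all integers $0\le s<t\le n$. Monotonicity in the interval extends the bound to real endpoints.

Let $h=n^{-r}$. The expected number of pairs of events in $(0,n]$ within distance $h$ is at most
$$\sum_{i,j}\mathbb E\int_0^nN_j[t-h,t)\,N_i(dt)=n\sum_{i,j}\mathbb E\big[N_j[-h,0)\lambda_i^\star(0)\big].$$
By (3) with $k=2$ and Assumption 1, this is at most
$$Cn\Big(h+\max_{i,l}\sup_v\int_v^{v+h}g_{il}^\star\Big)\le Cnh^a\le Cn^{-2}.$$
Borel–Cantelli completes the proof. ∎

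### A.3 Proof of Lemma 3

Write $H=H_T(\theta)$ and $\hat\lambda_i=\hat\lambda_i(\cdot;\theta)$.

**Step 1: Proof of (7).** For any interval $J\subseteq(0,T]$, the triangle inequality in $L^2(J)$ gives
$$\Big|\Big(\int_J\hat\lambda_i\Big)^{1/2}-\Big(\int_J\lambda_i^\star\Big)^{1/2}\Big|\le\sqrt H.\tag{11}$$
Take $J=(T/2,T]$. By Lemma 2 and $H\le T$, we have $\int_J\hat\lambda_i\le\bar\lambda_iT/2+C\sqrt{\mathcal ET}$. On the other hand,
$$\begin{aligned}\int_J\hat\lambda_i&\ge\frac{\mu_iT}2+\sum_j\int_0^{T/2}g_{ij}(u)N_j(T/2-u,T-u]\,du\\&\ge\frac{\mu_iT}2+\sum_jG_{ij}(T/2)\Big(\frac{\bar\lambda_jT}2-CT^{5/8}\Big).\end{aligned}$$
For large $T$ these two bounds first give
$$\mu_i+\sum_jG_{ij}(T/2)\le C,\tag{12}$$
and then $\mu_i+\sum_jG_{ij}(T/2)\bar\lambda_j\le\bar\lambda_i+C\sqrt{\mathcal E/T}$. Since $G_{ij}$ is nondecreasing, the upper bound in (7) follows.

Now take $J=(0,x]$ with $\sqrt T\le x\le T/2$. By (11), Lemma 2 and (12),
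$$\begin{aligned}\bar\lambda_ix-C\sqrt{\mathcal Ex}\le\int_0^x\hat\lambda_i&\le\mu_ix+\sum_jG_{ij}(x)N_j(0,x]\\&\le x\Big(\mu_i+\sum_jG_{ij}(x)\bar\lambda_j\Big)+CT^{1/8}\sqrt x.\end{aligned}$$
This is the lower bound in (7).

**Step 2: Inverting the covariance.** To prove (6), we construct a process whose correlation with an intensity picks out one integrated kernel. We use the time-domain form of the spectral factorization of Hawkes (1971). That second-order statistics determine the kernels was shown by Bacry and Muzy (2014).

On bounded integrable functions $\mathbb R\to\mathbb R^K$, define
$$(\mathcal Af)_j(s)=f_j(s)-\sum_i\int f_i(s+v)g^\star_{ij}(v)\,dv,\qquad
(\mathcal A'f)_i(t)=f_i(t)-\sum_j\int g_{ij}^\star(v)f_j(t-v)\,dv.$$
These operators are adjoint for the $L^2$ pairing $\langle\cdot,\cdot\rangle$. Since $\mathbf G^\star$ has spectral radius less than one, a Neumann series inverts $\mathcal A$ in both $\|\cdot\|_1$ and $\|\cdot\|_\infty$.

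By Fubini's theorem and (1), $X(\mathcal Af)=\sum_i\int f_i\,(dN_i-\lambda_i^\star dt)$. The martingale isometry therefore gives
$$\mathbb E[X(\mathcal Af)X(\mathcal A\tilde f)]=\langle Df,\tilde f\rangle,\qquad D=\operatorname{diag}(\bar\lambda).$$
With $\Gamma=\mathcal AD^{-1}\mathcal A'$, it follows that
$$\mathbb E[X(\Gamma f)X(\tilde f)]=\langle\mathcal A'f,\mathcal A^{-1}\tilde f\rangle=\langle f,\tilde f\rangle.\tag{13}$$
The operator $\Gamma$ is convolution with a matrix of finite signed measures. It is bounded in both norms, and it commutes with translation and differentiation.

**Step 3: The test processes.** Fix an integer $n$, a type $j$, and $h=n^{-r}$. Let $x\in h\mathbb Z\cap[0,2\sqrt n]$, and put $S=1+x\le3\sqrt n$. Let $\psi$ equal one on $[0,x]$, vanish outside $(-h,x+h)$, and be linear in between. Set
$$\varphi(u)=\psi(u)-\psi(u+S).$$
Then $\varphi=\psi$ on $[0,\infty)$ and $\int\varphi=0$. Also $|\varphi|\le1$, $\|\varphi\|_1\le2S$, $\|\varphi'\|_\infty\le2n^r$ and $\|\varphi'\|_1\le4$. The support of $\varphi$ lies in $[-2S,S]$. Define
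$$w(t)=X\big(\Gamma[\varphi(t-\cdot)e_j]\big).$$
This process is absolutely continuous, has the form required in Lemma 1, and does not depend on $\theta$. It is not predictable, but we integrate it only pathwise.

Let $I$ be an interval of length at most $n$. The function $s\mapsto\int_I\varphi(t-s)\,dt$ is bounded by $2S$. Since $\int\varphi=0$, it vanishes at distance more than $2S$ from the endpoints of $I$. Lemma 1(a), applied to the image under $\Gamma$ of this function divided by $S$, gives
$$\Big\|\int_Iw\,dt\Big\|_{(p)}\le CS^{3/2}\le C\sqrt{nS}.\tag{14}$$

By (3), $\mathbb E[w(t)\tilde N_l(ds)]=c_l(t-s)\,ds$ for a continuous function $c_l$, and $\mathbb E\int_Iw(s+u)\tilde N_l(ds)=|I|c_l(u)$. Identity (13) shows that $c_l=1_{\{l=j\}}\varphi$. So Lemma 1(b) and (14) give, for every $u\in\mathbb R$,
$$\Big\|\int_Iw(s+u)N_l(ds)-1_{\{l=j\}}|I|\varphi(u)\Big\|_{(p)}\le C\sqrt{nS}.\tag{15}$$
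If $Y$ is either $\int_Iw^2dt$ or $\int_Iw(s+u)^2N_l(ds)$, Lemma 1 also gives
$$\mathbb EY\le CnS,\qquad\|Y-\mathbb EY\|_{(p)}\le C\sqrt{nS^3}\le Cn^{-1/4}\,nS.\tag{16}$$

**Step 4: Uniformity in the lag.** For $d\in\{1,2\}$ and $u\in[0,n]$, put
$$A_{d,l}(u)=\int_{(0,n-u]}w(s+u)^dN_l(ds).$$
We claim that w.o.p., for all $j,l$, all $x$ in the grid, and all $u\in[0,n]$,
$$\big|A_{1,l}(u)-1_{\{l=j\}}(n-u)\psi(u)\big|\le Cn^{1/8}\sqrt{nS},\qquad A_{2,l}(u)\le CnS.\tag{17}$$
By (15), (16) and Markov's inequality, the analogous bounds hold w.o.p. for all intervals $(0,v]$ with integer $v\le n$ and all shifts in $n^{-2r-6}\mathbb Z\cap[0,n]$.

Lemma 1(a), applied to $n^{-r}w'$, shows that $\int_0^{2n}(w')^2\le n^{2r+2}$ w.o.p. By Cauchy–Schwarz, $w$ then varies by at most $n^{-2}$ over any subinterval of $[0,2n]$ of length $n^{-2r-6}$. Together with Lemma 1(a) at the grid points, this gives $\sup_{[0,2n]}|w|\le Cn^{1/8}\sqrt S$ w.o.p. Also $N_l(v,v+1]\le Cn^{1/8}$ for all integers $0\le v\le n$ w.o.p.

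Now replace the endpoint $n-u$ by its integer part, and the shift $u$ by the nearest grid point. This changes $A_{1,l}(u)$ by at most $Cn^{1/4}\sqrt S$ and its centering by at most $C$. It changes $A_{2,l}(u)$ by at most $Cn^{3/8}S$. This proves (17).

By (14) and (16), w.o.p. we also have
$$\Big|\int_0^nw\Big|\le n^{1/8}\sqrt{nS},\qquad\int_0^nw^2\le CnS.\tag{18}$$
For the true intensity, Fubini's theorem gives
$$\int_0^nw^d\lambda_i^\star\,dt=\mu_i^\star\int_0^nw^d\,dt+\sum_l\int_0^\infty g_{il}^\star(u)\int_{(-u,n-u]}w(s+u)^dN_l(ds)\,du.$$
Apply Minkowski's inequality with (14)–(16), and then Markov's inequality. This yields, w.o.p.,
$$\Big|\int_0^nw\lambda_i^\star-n\int\psi g_{ij}^\star\Big|\le n^{1/8}\sqrt{nS},\qquad\int_0^nw^2\lambda_i^\star\le CnS.\tag{19}$$
So, almost surely, (17)–(19) hold for all large $n$ and all choices of $x,i,j,l$. None of these events involves $\theta$.

**Step 5: Proof of (6).** Take $n=\lfloor T/2\rfloor$. For any $\theta$,
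$$\int_0^nw^d\hat\lambda_i\,dt=\mu_i\int_0^nw^d\,dt+\sum_l\int_0^ng_{il}(u)A_{d,l}(u)\,du.$$
Use (12), (17), (18) and $\int u\psi(u)g_{ij}(u)\,du\le CS$. They show that (19) also holds with $\hat\lambda_i,g_{ij}$ in place of $\lambda_i^\star,g^\star_{ij}$, up to constant factors. By Cauchy–Schwarz,
$$\Big|\int_0^nw(\hat\lambda_i-\lambda_i^\star)\Big|\le\sqrt H\,\Big(2\int_0^nw^2(\hat\lambda_i+\lambda_i^\star)\Big)^{1/2}\le C\sqrt{HnS}.$$
Dividing by $n$, we obtain
$$\Big|\int\psi\,(g_{ij}-g_{ij}^\star)\Big|\le C\sqrt{(1+x)\mathcal E/T}$$
for every grid point $x$.

Finally, $G_{ij}(x)\le\int\psi g_{ij}\le G_{ij}(x+h)$, and the same holds for $g_{ij}^\star$. By Assumption 1, $G_{ij}^\star$ increases by at most $Ch^a\le Cn^{-3}$ on any interval of length $2h$. Let $y\in[0,\sqrt T]$. A grid point $x\in[y,y+h)$ gives the upper bound in (6) for $G_{ij}(y)$. If $y\ge h$, a grid point $x\in(y-2h,y-h]$ gives the lower bound. If $y<h$, the lower bound follows from $G_{ij}(y)\ge0$. ∎

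### A.4 Proof of Lemma 4

The proof combines two known ideas. One is the Hellinger approach to likelihoods of counting processes (van de Geer 1995). The other is unbiased random discretization in the manner of Maurey, used for penalized likelihoods by Barron et al. (2008).

Expanding the square in $H_T$ gives
$$Z_T(\theta)=\sum_i\Big[\int_0^T\log\frac{\hat\lambda_i}{\lambda_i^\star}\,dN_i-2\int_0^T\Big(\sqrt{\hat\lambda_i\lambda_i^\star}-\lambda_i^\star\Big)dt\Big].\tag{20}$$
For deterministic $\theta$ with positive baselines, Proposition 2 with $\rho_i=(\hat\lambda_i/\lambda_i^\star)^{1/2}$ gives
$$\mathbb P\big(\sup_TZ_T(\theta)>2x\big)\le e^{-x}.\tag{21}$$
Put $\Lambda(\theta)=\sum_i\int_0^T\hat\lambda_i(t;\theta)\,dt$. Suppose $\theta\le\theta'$ pointwise. Then (20), Cauchy–Schwarz and Lemma 2 give, for large $T$,
$$Z_T(\theta)\le Z_T(\theta')+C\sqrt{T\big(\Lambda(\theta')-\Lambda(\theta)\big)}.\tag{22}$$

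**Part (b).** Fix $\delta>0$. There is a finite set of parameters with positive baselines such that each $\theta\in\Theta$ lies below one of them, $\theta'$, with $\mu_i'-\mu_i\le\delta$ and $\|g'_{ij}-g_{ij}\|_1\le\delta$. Then $\Lambda(\theta')-\Lambda(\theta)\le C\delta T$ for large $T$. By (21), each $\sup_TZ_T(\theta')$ is a.s. finite. So (22) gives $\limsup_TT^{-1}\sup_\Theta Z_T\le C\sqrt\delta$. Let $\delta\to0$ along a sequence.

**Part (a).** Put $n=\lceil T\rceil$, and let $\theta\in\Theta$ satisfy $\ell_T(\theta)\ge-T$. Since $\lambda_i^\star\ge\mu_i^\star$, Lemma 2 gives $L_T(\theta^\star)\ge-Cn$. Hence $\hat L_T(\theta)\ge-Cn$. We modify $\theta$ in three steps.

*Step 1: Polynomial bounds.* Let $s_j$ be the first positive event time of type $j$. Replace $g_{ij}$ by $g_{ij}1_{[n^{-r},T-s_j]}$. By Lemma 2, this leaves $\hat\lambda_i$ unchanged at all event times in $(0,T]$. It can only lower $\hat\lambda_i$ elsewhere, so by (20) it does not decrease $Z_T$.

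Write $\Lambda$ for the value at the original $\theta$. We have $\mu_iT\le\Lambda$ and $G_{ij}(T-s_j)\le\Lambda$. By (5), the new kernels are at most $n^C(1+\Lambda)$. It follows that
$$-Cn\le\hat L_T(\theta)\le Cn\big(\log n+\log(1+\Lambda)\big)-\Lambda,$$
and so $\Lambda\le n^2$ for large $n$. The baselines and the new kernels are therefore at most $n^R$, for a fixed integer $R\ge3$.

Next, raise every baseline, and every kernel value on $(0,n]$, to at least $n^{-R}$. This increases $\Lambda$ by at most $Cn^{2-R}$. By (22), it decreases $Z_T$ by at most $C$. Call the result $\theta'$. For $y\ge n^{-R}$, each set $\{g'_{ij}>y\}$ is a union of at most $m$ intervals.

*Step 2: Random rounding of the values.* Put $\delta=n^{-1/3}(\log n)^{2/3}$ and $y_k=n^{-R}(1+\delta)^k$. Let $k_n\le C\delta^{-1}\log n$ be the first index with $y_{k_n}\ge n^R$. For an auxiliary variable $U$, uniform on $(0,1)$, define
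$$\pi_U(y)=y_0+\sum_{k=0}^{k_n-1}(y_{k+1}-y_k)\,1\{y>y_k+U(y_{k+1}-y_k)\}.$$
For $y\in[y_0,y_{k_n}]$, we have $\mathbb E_U\pi_U(y)=y$ and $|\pi_U(y)/y-1|\le\delta$.

Apply $\pi_U$ to the baselines of $\theta'$ and to its kernel values on $(0,n]$, and call the result $\theta_U$. By linearity and positivity, $\hat\lambda_i(t;\theta_U)/\hat\lambda_i(t;\theta')$ has $U$-mean one and lies in $[1-\delta,1+\delta]$. In (20), use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and Jensen's inequality for the square root. This gives
$$\mathbb E_UZ_T(\theta_U)\ge Z_T(\theta')-\delta^2\sum_iN_i(0,T]\ge Z_T(\theta')-C\delta^2n.$$
Fix a value of $U$ for which $Z_T(\theta_U)$ is at least the right side.

*Step 3: Rounding of the endpoints.* Each kernel of $\theta_U$ has the form
$$y_01_{(0,n]}+\sum_k(y_{k+1}-y_k)1_{B_k},$$
where $B_k$ is a union of at most $m$ intervals. Enlarge each interval to the smallest closed interval with endpoints in $n^{-2R}\mathbb Z\cap[0,n]$. Each kernel gains mass at most $Cn^{-R}$. By (22), $Z_T$ decreases by at most $C$.

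The resulting parameter lies in a deterministic finite set $\Theta_n$, with
$$\log|\Theta_n|\le Ck_n\log n\le C\delta^{-1}(\log n)^2.$$
By (21) and Borel–Cantelli, almost surely for all large $n$,
$$\max_{\Theta_n}\sup_TZ_T\le2\log|\Theta_n|+4\log n.$$
Combining the three steps,
$$Z_T(\theta)\le C\big(\delta^{-1}(\log n)^2+\delta^2n\big)\le CT^{1/3}(\log T)^{4/3}.\qquad∎$$

### A.5 Proof of Lemma 5

Let $\theta$ be deterministic, with $\mu_i\ge\mu_i^\star/2$ for all $i$. Put
$$V_T(\theta)=\sum_i\int_0^T\big(\lambda_i^\star(t)-\hat\lambda_i(t;\theta)\big)^2dt.$$
In each case below, $V_T$ is a.s. finite, so Proposition 2 applies with $\rho_i=\lambda_i^\star/\hat\lambda_i$. The sum in that proposition then equals
$$-\ell_T(\theta)-\sum_i\int_0^T\frac{(\lambda_i^\star-\hat\lambda_i)^2}{\hat\lambda_i}\,dt.$$
Hence
$$\mathbb P\big(-\ell_T(\theta)>CV_T(\theta)+x\text{ for some }T\big)\le e^{-x}.\tag{23}$$
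It remains to bound $V_T$. Put $\sigma(t)=\sum_{i,j}\int_t^\infty(g^\star_{ij})^2$. By Assumption 1, $\int_0^1\sigma<\infty$ and $\sigma(t)\to0$ as $t\to\infty$.

**Part (a).** At $\theta^\star$, the difference $\lambda_i^\star-\hat\lambda_i$ is
$$z_i(t)=\sum_j\int_{(-\infty,0]}g_{ij}^\star(t-s)N_j(ds).$$
We have $\mathbb Ez_i(t)\le C\tau(t)$, and $\operatorname{Var}z_i(t)\le C\sigma(t)$ by (4). Thus $z_i^2$ is a.s. integrable on bounded intervals.

For $t\ge A$, $z_i(t)$ is at most the stationary process $\sum_j\int_{(-\infty,t-A]}g^\star_{ij}(t-s)N_j(ds)$. The ergodic theorem gives
$$\limsup_TT^{-1}\int_0^Tz_i^2\le C\big(\tau(A)^2+\sigma(A)\big).$$
Letting $A\to\infty$ along the integers, we obtain
$$\int_0^Tz_i^2=o(T)\quad\text{a.s.}\tag{24}$$
Together with (23), this proves (a).

**Part (b).** If the true kernels are eventually nonincreasing, then $tg^\star_{ij}(t)\le2\tau(t/2)$ for large $t$. Hence
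$$g_{ij}^\star(t)=o(1/t),\qquad\sigma(t)=o(1/t).\tag{25}$$
It follows that $\mathbb E\int_0^{2^k}(z_i-\mathbb Ez_i)^2\le Ck$. By Markov's inequality and Borel–Cantelli, this integral is at most $2^{k/4}$ for all large $k$. Therefore $V_T(\theta^\star)\le C\int_0^T\tau^2+CT^{1/4}$ for all large $T$, and (23) proves (b).

**Part (c).** Let $\tilde g=g^\star-g^{q,\beta}$, and let $\tilde g_i$ be its $i$-th row. The baselines were chosen so that
$$\mu_i^\star-\mu_i^{q,\beta}=-\sum_j\bar\lambda_j\int\tilde g_{ij}.$$
Consequently,
$$\lambda_i^\star(t)-\hat\lambda_i(t;\theta^{q,\beta})=X\big(\tilde g_i(t-\cdot)\big)+\sum_j\int_{(-\infty,0]}g_{ij}^{q,\beta}(t-s)N_j(ds).$$

The second term vanishes for $t>q$. For $t\le q$, it lies between zero and $z_i(t)+\beta N_1[-q,0]/q$. By (24) and the ergodic theorem, the integral of its square is at most $(C\beta^2+o(1))q$ almost surely.

For the first term, let $Y_q=\int_0^{q^2}X(\tilde g_i(t-\cdot))^2dt$. By (4) and (25),
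$$\mathbb EY_q\le Cq^2\big(\sigma(q)+\beta^2/q\big)=(C\beta^2+o(1))q.$$
By (25) we also have $\|q\tilde g_i\|_\infty\le C$ and $\|q\tilde g_i\|_1\le Cq$ for large $q$. Lemma 1(c), with $S=q$ and $T=q^2$, gives $\|Y_q-\mathbb EY_q\|_{(p)}\le C\sqrt q$. So almost surely $Y_q\le\mathbb EY_q+q^{3/4}$ for all large integers $q$.

We conclude that $V_{q^2}(\theta^{q,\beta})\le(C\beta^2+o(1))q$ almost surely. Apply (23) with $x=2\log q$, and then Borel–Cantelli. Almost surely,
$$\sup_{T\le q^2}\big(-\ell_T(\theta^{q,\beta})\big)\le(C\beta^2+o(1))q.$$
Taking $q=\lceil\sqrt T\rceil$ proves (c). ∎
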